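\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=24mm]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[unicode,hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bstar}{\beta^*}
\newcommand{\norm}[1]{\lVert #1\rVert_{\infty}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\e}{\mathrm{e}}

\title{A Short Proof of Last-Iterate Convergence\\ in M\"obius Pricing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

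\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Bichler, Hierhager and H\"ohener that payoff-gradient
learning in a M\"obius pricing game has a unique solution from every feasible strategy and converges uniformly to
the rest point, at rates that are optimal in order. The learning equation contains the reciprocal of the slope of
the strategy. We show that this singularity is removable: the viscosity solutions are exactly those of a
Hamilton--Jacobi equation that is continuous, and globally Lipschitz in the gradient. Well-posedness then follows
by doubling variables and Perron's method, with no discretization. Convergence and all upper bounds on the error
follow from one inequality, obtained by using the rest point as a test function. The proof also dispenses with one
of the two conditions on the metric and sharpens the Lyapunov inequality.
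\end{abstract}

%=====================================================================
\section{Introduction}\label{sec:intro}
%=====================================================================

A bidder in a first-price auction, like a seller in price competition, can adjust a strategy by following the
gradient of the interim payoff. The usual variational arguments for the convergence of such a process do not apply
to these games \citep{bichler2025beyond}. \citet{bhh2026} nevertheless proved convergence under symmetric
self-play, for a class that they named M\"obius pricing games. Their main theorem gives well-posedness from every
feasible strategy, a strict Lyapunov functional, and optimal rates.

Their proof works with an equation that is singular wherever types pool. It obtains a solution as the limit of a
regularized grid algorithm, and it obtains convergence from a family of clipped barriers. This paper proves the
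whole theorem without either construction.

\paragraph{A motivating example: the uniform duopoly.}
Two sellers have independent uniform costs, and $\beta(t,c)$ is the price quoted at time $t$ by a seller with cost
$c$. With subscripts for partial derivatives, the learning equation is $\beta_t=1-c-(\beta-c)/\beta_c$. Clearing
the denominator gives
\[
\beta_c\,(1-c-\beta_t)=\beta-c,
\]
where both factors should be nonnegative. For $d\ge0$, the three conditions $u\ge0$, $q\ge0$, $uq=d$ amount to
the single equation $\sqrt{(u-q)^2+4d}=u+q$. So the dynamics can be written as
\[
\beta_t-\beta_c+\sqrt{(\beta_t+\beta_c-1+c)^2+4(\beta-c)}=1-c .
\]
This equation makes sense at every slope. It is an evolution equation in the variable $t-c$, and its Hamiltonian
is Lipschitz in the remaining derivative $\beta_t+\beta_c$.

\paragraph{Results.}
Theorem~\ref{thm:main} contains all of Theorem~1 of \citet{bhh2026}, for the same notion of solution. It is
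somewhat stronger in each of its three parts.
\begin{enumerate}
\item \emph{Solution.} The metric has to be Lipschitz in the action, but their monotonicity condition (G2) is not
needed.
\item \emph{Lyapunov functional.} The bound on the derivative of the error holds without their two factors
$\frac12$.
\item \emph{Optimality.} The matching lower bounds hold in every admissible metric.
\end{enumerate}

\paragraph{Method: a regular equation and one test function.}
The rewriting in the example works in every game of the class. It reproduces the original definition of a solution
exactly, including its special clauses for nonpositive slopes and for the lowest feasible action. Because the new
equation is continuous, the largest increasing subsolution is a solution by Perron's argument. This replaces the
grid, the slope floor, the step-size condition and the consistency analysis of
\citet[Lemmas~D.1 and~D.2]{bhh2026}. It also replaces their separate proof that solutions increase in the type
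(Lemma~B.6).

For convergence we test the equation with a shift of the rest point, at a type where the error is largest. For the
uniform error $\cE$ and an explicit increasing function $\gamma$, this gives
\begin{equation}\label{eq:secant}
\frac{\cE(t_1)-\cE(t_0)}{t_1-t_0}\le-\gamma\bigl(\cE(t_1)\bigr)\qquad(0\le t_0<t_1).
\end{equation}
Monotonicity of the error, the Lyapunov inequality, convergence and the rates can all be read off from
\eqref{eq:secant}. The original proof designs a scalar envelope for each of these four claims and passes it
through barrier, comparison and restart lemmas.

\paragraph{Scope.}
We treat the convergence theorem for the continuous-time dynamics under symmetric self-play. The further theorems
of \citet{bhh2026}, on equilibrium and on the grid algorithm itself, are not reproved here.

\paragraph{Related work.}
The model, the solution concept and the theorem are due to \citet{bhh2026}, whose proof is the only earlier one
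known to us. We keep four of their ingredients: the integral formula for the rest point, uniqueness by a weighted
doubling of variables, the observation that only damping acts at an extremum of the error, and the use of explicit
subsolutions for lower bounds. Our examples for optimality are theirs up to a change of the type variable and of
the initial strategy, and the subsolution for the exponential case is adapted from theirs.

Doubling of variables goes back to \citet{crandall1983viscosity}, and Perron's method for viscosity solutions to
\citet{ishii1987perron}; see \citet{crandall1992users}. We carry out both arguments in full. The expression
$u+q-\sqrt{(u-q)^2+4d}$ is the Chen--Harker--Kanzow--Smale function of complementarity theory
\citep{chen1993non,kanzow1996some}. Absorbing a sign constraint into the operator is familiar from the Bellman form
of the Monge--Amp\`ere equation; see \citet{feng2017convergent}. Equations that prescribe a product of partial
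derivatives arise in nondominated sorting \citep{calder2014hamilton}. In that setting \citet{calder2015numerical}
proves comparison by a perturbation in the diagonal direction and treats boundary points by monotonicity in the
gradient. Both devices have counterparts below, and the same square root appears in his planar difference scheme.
What is added here is the reduction of the learning dynamics to a regular equation, together with
\eqref{eq:secant}.

%=====================================================================
\section{M\"obius pricing games}\label{sec:model}
%=====================================================================

We recall the parts of the model of \citet{bhh2026} on which the theorem depends.

\subsection{The payoff field}

A strategy $\beta$ assigns a real action to each type $c\in[0,1]$. Suppose that all players follow a strategy with
positive slope. In a M\"obius pricing game with coefficients $(A,B,\mu)$, the marginal payoff of type $c$ is then
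\[
G[\beta](c)=A(c)-B(c)\,\frac{\beta(c)-\mu(c)}{\beta'(c)} .
\]
The uniform duopoly has $A=1-c$, $B=1$ and $\mu=c$. Nothing about the game other than its coefficients is used.

\subsection{Assumptions}

\begin{assumption}\label{ass:main}
The functions $A,B,\mu:[0,1]\to\R$ are continuous, $A$ and $B$ are positive on $[0,1)$, and the \emph{anchor} $\mu$
is weakly increasing.
\end{assumption}

Put $C=\mu(1)$, $w=C-\mu$, $R=w(0)$ and $\cK=\{(c,z):0\le c\le1,\ \mu(c)\le z\le C\}$. A typewise Riemannian metric
enters through its reciprocal, the \emph{weight} $\varphi$.

\begin{assumption}\label{ass:metric}
The weight $\varphi:\cK\to(0,\infty)$ is continuous, and for some constant $L_\varphi$ it satisfies
$|\varphi(c,z)-\varphi(c,z')|\le L_\varphi|z-z'|$ on $\cK$.
\end{assumption}

The extreme values of $\varphi$ are denoted by $\varphi_-$ and $\varphi_+$. The Lipschitz bound is condition (G1)
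of \citet{bhh2026}. We do not impose their condition (G2), that $\varphi(c,z)(z-\mu(c))$ increase strictly in $z$.

\subsection{Learning dynamics}

A strategy is \emph{feasible} if it is continuous, weakly increasing, and lies between $\mu$ and $C$. A
\emph{rest point} is a continuous strategy $\bstar$ that is differentiable on $[0,1)$ and satisfies
\begin{equation}\label{eq:rest}
A\,(\bstar)'=B\,(\bstar-\mu)\quad\text{on }[0,1),\qquad \bstar(1)=C .
\end{equation}
The functions
\[
\cA(c,z)=\varphi(c,z)A(c),\qquad \cD(c,z)=\varphi(c,z)B(c)\bigl(z-\mu(c)\bigr)
\]
are continuous and nonnegative on $\cK$. In these terms the payoff-gradient dynamics $\beta_t=\varphi\,G[\beta]$ is
\begin{equation}\label{eq:GF}
\beta_t=\cA(c,\beta)-\frac{\cD(c,\beta)}{\beta_c}\quad(0\le c<1),\qquad\beta(t,1)=C.\tag{GF}
\end{equation}

%=====================================================================
\section{Global convergence}\label{sec:solutions}
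%=====================================================================

Let $\cB_T=[0,T]\times[0,1]$, and call the elements of $(0,T]\times[0,1)$ \emph{test points}. A function
$\psi\in C^1(\R^2)$ \emph{touches} $U:\cB_T\to\R$ \emph{from above} at $x$ if $\psi\ge U$ on $\cB_T$ and
$\psi(x)=U(x)$. Touching from below is defined with $\psi\le U$.

\begin{definition}[Solution]\label{def:solution}
Let $U:\cB_T\to\R$ satisfy $\mu\le U\le C$. When $\psi$ touches $U$ at a test point $x=(t,c)$, write $z=U(x)$ and
$(\tau,u)=\nabla\psi(x)$. We call $U$ a \emph{subsolution} of \eqref{eq:GF} if every such contact from above
satisfies
\[
u>0\ \text{ and }\ \tau\le\cA(c,z)-\cD(c,z)/u\quad\text{if }z>\mu(c),
\qquad\quad \tau\le\cA(c,z)\quad\text{if }z=\mu(c).
\]
We call $U$ a \emph{supersolution} if every such contact from below with $u>0$ satisfies
$\tau\ge\cA(c,z)-\cD(c,z)/u$. A \emph{solution from} $b$ is a continuous function $\beta$ on
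$[0,\infty)\times[0,1]$ with $\beta(0,\cdot)=b$ that is both a subsolution and a supersolution on every $\cB_T$.
\end{definition}

These are the solutions of \citet[Definition~3.1]{bhh2026}. We have only normalized the test functions by a
constant and built the bounds $\mu\le U\le C$ into the words subsolution and supersolution. The bounds force
$U(t,1)=C$.

Write $D^+f(t)=\limsup_{s\downarrow0}(f(t+s)-f(t))/s$. For $0<E\le R$ let
\[
\Psi(E)=\min\{A(c)/w(c):w(c)\ge E\},\qquad \gamma(E)=\varphi_-\Psi(E)\,E,
\]
and let $\gamma(0)=0$.

\begin{theorem}[Global last-iterate convergence]\label{thm:main}
Under Assumptions~\ref{ass:main} and~\ref{ass:metric} there is exactly one rest point $\bstar$. It is feasible and
independent of $\varphi$. Moreover:
\begin{enumerate}
\item[(i)] \emph{Solution.} From every feasible strategy $b$ there is exactly one solution $\beta$, and
$\beta(t,\cdot)$ is feasible for all $t\ge0$.

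\item[(ii)] \emph{Lyapunov functional.} We have $\Psi>0$ on $(0,R]$. The error
$\cE(t)=\norm{\beta(t,\cdot)-\bstar}$ tends to $0$, and wherever it is positive,
\begin{equation}\label{eq:dini}
D^+\cE\le-\varphi_-\Psi(\cE)\,\cE\le-\tfrac12\varphi_-\Psi(\cE/2)\,\cE<0 .
\end{equation}
If $A\ge a\,w^p$ on $[0,1)$ for some $a>0$ and $p\ge1$, then $D^+\cE\le-\varphi_-a\,\cE^p$, and for
$t\ge t_0\ge0$,
\begin{equation}\label{eq:power}
\cE(t)\le
\begin{cases}
\cE(t_0)\,\e^{-\varphi_-a(t-t_0)}, & p=1,\\[1mm]
\cE(t_0)\bigl(1+(p-1)\varphi_-a\,\cE(t_0)^{p-1}(t-t_0)\bigr)^{-1/(p-1)}, & p>1.
\end{cases}
\end{equation}

\item[(iii)] \emph{Optimality.} For $p\ge1$ take $\mu(c)=c$, $A=w^p$, $B=p\,w^{p-1}$ and $b\equiv1$, with any
weight that satisfies Assumption~\ref{ass:metric}. Then
\[
\tfrac14\e^{-8\varphi_+t}\le\cE(t)\le\tfrac12\e^{-\varphi_-t}\quad(p=1),\qquad
\cE(t)\asymp(1+t)^{-1/(p-1)}\quad(p>1).
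\]
So \eqref{eq:power} is optimal in order, and for no $\nu>0$ does Assumption~\ref{ass:main} guarantee
$\cE(t)=O((1+t)^{-\nu})$.
\end{enumerate}
\end{theorem}

The weaker of the two bounds in \eqref{eq:dini} is the one stated by \citet{bhh2026}. The next example is covered
only because (G2) has been dropped.

\begin{example}[A rapidly decreasing weight]
In the uniform duopoly let $\varphi(c,z)=\e^{-2z}$. The function $\e^{-2z}(z-c)$ decreases for $z>c+\frac12$, so
(G2) fails. Theorem~\ref{thm:main} applies with $a=p=1$ and $\varphi_-=\e^{-2}$, and gives a unique, exponentially
convergent solution from every feasible strategy.
\end{example}

\paragraph{Proof outline.}
The proof is in Appendix~\ref{app:main}. Lemma~\ref{lem:rest} solves \eqref{eq:rest}. Lemma~\ref{lem:regular}
identifies Definition~\ref{def:solution} with the usual viscosity inequalities for a continuous operator $F$. This
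yields comparison (Lemma~\ref{lem:comparison}) and existence (Lemmas~\ref{lem:raise} and~\ref{lem:existence}), hence
(i). Lemma~\ref{lem:secant} derives \eqref{eq:secant} directly from Definition~\ref{def:solution}, and (ii) follows.
For (iii) we compare the solution with an explicit function.

%=====================================================================
\section{Conclusion}
%=====================================================================

The singularity of the learning equation comes from solving it for $\beta_t$, and it disappears when one solves for
$\beta_t-\beta_c$ instead. The proof also separates the roles of the assumptions. The Lipschitz bound on the weight
is used only for comparison, whereas part (ii) holds for any solution under any continuous positive weight. We do
not know whether continuity of the weight suffices for uniqueness.

\appendix
%=====================================================================
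\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
%=====================================================================

Assumptions~\ref{ass:main} and~\ref{ass:metric} are in force. The test points form a relatively open subset of
$\cB_T$. From each of them one can move backward in $t$ and forward in $c$ within $\cB_T$, and all difference
quotients at contact points are taken in these two directions. The edges $t=T$ and $c=0$ therefore need no separate
treatment.

\begin{lemma}[Rest point]\label{lem:rest}
There is exactly one rest point. It is feasible, and it is continuously differentiable on $[0,1)$.
\end{lemma}

\begin{proof}
For $c<1$ let $\Omega(c)=\exp(-\int_0^cB/A)$ and
\[
\bstar(c)=C-\frac1{\Omega(c)}\int_c^1w(s)\bigl(-\Omega'(s)\bigr)\,ds .
\]
Since $w$ and $\Omega$ are nonnegative and weakly decreasing, the integral lies in $[0,w(c)\Omega(c)]$. Hence
$\mu\le\bstar\le C$, and setting $\bstar(1)=C$ makes $\bstar$ continuous. Differentiation gives
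$(\bstar)'=(B/A)(\bstar-\mu)\ge0$. The difference $y$ of two rest points satisfies $(\Omega y)'=0$, so
$y=y(0)/\Omega$. As $\Omega\le1$ and $y(c)\to0$ for $c\uparrow1$, we get $y=0$.
\end{proof}

For $k=(c,z)\in\cK$ and $P=(\tau,u)\in\R^2$ define the continuous function
\begin{equation}\label{eq:F}
F(k,P)=\sqrt{(u-q)^2+4\cD(k)}-(u+q),\qquad\text{where }q=\cA(k)-\tau .
\end{equation}
At points where $\mu\le\psi\le C$ we abbreviate $F((c,\psi),\nabla\psi)$ to $F[\psi]$.

\begin{lemma}[Removal of the singularity]\label{lem:regular}\leavevmode
\begin{enumerate}
\item[(a)] $F\le0$ if and only if $u\ge0$, $q\ge0$ and $uq\ge\cD$.
\item[(b)] In Definition~\ref{def:solution}, the requirement on a contact from above is equivalent to
$F[\psi](x)\le0$, and the requirement on a contact from below is equivalent to $F[\psi](x)\ge0$.
\item[(c)] $F$ is weakly increasing in $\tau$ and weakly decreasing in $u$. For all $k,k'\in\cK$, $P\in\R^2$ and
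$h\in\R$,
\[
F\bigl(k,P+(h,-h)\bigr)=F(k,P)+2h,\qquad F(k',P)-F(k,P)\le2\omega(k,k'),
\]
where $\omega(k,k')=|\cA(k')-\cA(k)|+\bigl(\sqrt{\cD(k')}-\sqrt{\cD(k)}\bigr)^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By squaring, $F\le0$ means $u+q\ge0$ and $uq\ge\cD$. Since $\cD\ge0$, this is the stated condition.

(b) In the same way, $F<0$ means $u>0$ and $uq>\cD$, which is precisely the failure of the requirement on a contact
from below. Now consider a contact from above. If $z>\mu(c)$, then $\cD>0$, and (a) reads $u>0$ and $q\ge\cD/u$, as
required. If $z=\mu(c)$, then (a) reads $u\ge0$ and $\tau\le\cA$. Here $u\ge0$ is automatic, because
$\psi(t,c')\ge\mu(c')\ge\mu(c)=\psi(t,c)$ for $c<c'\le1$.

(c) The shift by $(h,-h)$ lowers both $u$ and $q$ by $h$, which gives the identity. The square root in \eqref{eq:F}
is the Euclidean norm of $(u-q,2\sqrt{\cD})$. It is therefore $1$-Lipschitz in each of these two entries and
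increasing in the second, which gives the other claims.
\end{proof}

\begin{lemma}[Comparison]\label{lem:comparison}
On $\cB_T$, an upper semicontinuous subsolution $U$ and a lower semicontinuous supersolution $V$ with
$U(0,\cdot)\le V(0,\cdot)$ satisfy $U\le V$.
\end{lemma}

\begin{proof}
\emph{Idea.} We double the variables and discount in the evolution variable $t-c$.

\emph{Step 1: the discount rate.} Let $\mu(c)\le z'\le z\le C$. Then
\[
\sqrt{\cD(c,z')}-\sqrt{\cD(c,z)}\le\bigl(\sqrt{\varphi(c,z')}-\sqrt{\varphi(c,z)}\bigr)\sqrt{B(c)(z'-\mu(c))}.
\]
Both $\varphi$ and $\sqrt\varphi$ are Lipschitz in the action, uniformly in $c$, because $\varphi\ge\varphi_->0$. So
there is a constant $L$, independent of $c,z,z'$, with
\begin{equation}\label{eq:onesided}
\omega\bigl((c,z),(c,z')\bigr)\le L(z-z').
\end{equation}
Fix $\lambda>L$ and put $\rho(t,c)=\e^{\lambda(t-c)}$.

\emph{Step 2: doubling.} Suppose that $M=\max(U-V)/\rho>0$. The upper semicontinuous function
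\[
\frac{U(x)-V(y)}{\rho(x)}-n|x-y|^2
\]
attains a maximum $M_n\ge M$ on $\cB_T\times\cB_T$, say at $(x_n,y_n)$. Since $U$ and $V$ are bounded,
$|x_n-y_n|\to0$. Along a subsequence, $x_n$ and $y_n$ tend to a point $(t,c)$, while $U(x_n)\to z$ and
$V(y_n)\to z'$. Semicontinuity and $M_n\ge M$ give $V(t,c)\le z'<z\le U(t,c)$. This rules out $t=0$ and $c=1$, so
$x_n$ and $y_n$ are eventually test points. The functions
\[
x\mapsto V(y_n)+\rho(x)\bigl(M_n+n|x-y_n|^2\bigr),\qquad
y\mapsto U(x_n)-\rho(x_n)\bigl(M_n+n|x_n-y|^2\bigr)
\]
touch $U$ from above at $x_n$ and $V$ from below at $y_n$. Their gradients there are $P_n+\lambda\delta_n(1,-1)$ and
$P_n$, where $\delta_n=U(x_n)-V(y_n)$ and $P_n=2n\rho(x_n)(x_n-y_n)$. Let $k_n,k_n'\in\cK$ be the type--action pairs
of the two contacts. By Lemma~\ref{lem:regular}(b),(c),
\[
F(k_n,P_n)+2\lambda\delta_n\le0\le F(k_n',P_n),\qquad\text{hence}\qquad\lambda\delta_n\le\omega(k_n,k_n').
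\]
As $\omega$ is continuous, \eqref{eq:onesided} gives $\lambda(z-z')\le L(z-z')$ in the limit, a contradiction.
\end{proof}

Let $\cS$ be the set of upper semicontinuous subsolutions on $\cB_T$ that are weakly increasing in $c$. It contains
$\mu$, because a function that touches $\mu$ from above has $\tau\le0\le\cA$.

\begin{lemma}[Raising a subsolution]\label{lem:raise}
Let $U\in\cS$ and $\psi\in C^1(\R^2)$. If $\psi\le C$ and $F[\psi]\le0$ at every point of $\cB_T$ where $\psi>U$,
then $W=\max\{U,\psi\}$ belongs to $\cS$.
\end{lemma}

\begin{proof}
The function $W$ is upper semicontinuous and lies between $\mu$ and $C$. Let $\chi$ touch it from above at a test
point $x$. If $W(x)=U(x)$, then $\chi$ touches $U$, so $F[\chi](x)\le0$. Otherwise $\chi$ touches $\psi$. Then
$\chi_t\le\psi_t$ and $\chi_c\ge\psi_c$ at $x$, and $F[\chi](x)\le F[\psi](x)\le0$ by Lemma~\ref{lem:regular}(c).

For monotonicity, fix $t$ and $c_1<c_2$. It suffices to show $\psi(t,c_1)\le W(t,c_2)$. Let $c_3$ be the first point
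of $[c_1,c_2]$ at which the closed condition $\psi\le U$ holds, or $c_3=c_2$ if there is none. On $[c_1,c_3)$ we have
$\psi_c\ge0$ by Lemma~\ref{lem:regular}(a). Hence $\psi(t,c_1)\le\psi(t,c_3)\le W(t,c_2)$.
\end{proof}

\begin{lemma}[Existence]\label{lem:existence}
From every feasible strategy $b$ there is a solution that is weakly increasing in $c$.
\end{lemma}

\begin{proof}
\emph{Idea.} We apply Perron's method \citep{ishii1987perron} within $\cS$.

Fix $T$ and let $\bar b(t,c)=\min\{C,\ b(c)+\norm{\cA}\,t\}$. This is a supersolution: a contact from below has
$u\le0$ where $\bar b=C$, and $\tau\ge\norm{\cA}$ elsewhere. Let $\cS_b=\{W\in\cS:W\le\bar b\}$, which contains
$\mu$. Let $U$ be the upper semicontinuous envelope of the pointwise supremum of $\cS_b$, and let $V$ be the lower
semicontinuous envelope of $U$. Since $\mu$ and $\bar b$ are continuous, $\mu\le V\le U\le\bar b$.

\emph{Step 1: $U$ is the largest element of $\cS_b$.} Given $x_0=(t,c)$, choose $W_n\in\cS_b$ and
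$y_n=(t_n,c_n)\to x_0$ with $W_n(y_n)\to U(x_0)$. For $c'>c$ we eventually have $W_n(y_n)\le U(t_n,c')$, so
$U(t,c)\le U(t,c')$. Now let $x_0$ be a test point at which $\psi$ touches $U$ from above. After adding $|x-x_0|^2$
to $\psi$, we may assume $U-\psi\le-|x-x_0|^2$. A maximizer $x_n$ of $W_n-\psi$ satisfies
\[
-|x_n-x_0|^2\ge(W_n-\psi)(x_n)\ge(W_n-\psi)(y_n)\to0 .
\]
Thus $x_n\to x_0$ and $m_n=(W_n-\psi)(x_n)\to0$. For large $n$ we have $F[\psi+m_n](x_n)\le0$, and continuity of
$F$ gives $F[\psi](x_0)\le0$.

\emph{Step 2: $V$ is a supersolution.} Suppose that $\psi$ touches $V$ from below at a test point $x_0$ and that
$F[\psi](x_0)<0$. Then $\psi(x_0)<\bar b(x_0)$, since otherwise $\psi$ would touch the supersolution $\bar b$. Let
$\psi^\varepsilon=\psi+\varepsilon^2-|x-x_0|^2$. The set $\{\psi^\varepsilon>U\}$ lies within distance $\varepsilon$
of $x_0$, and it is nonempty because $\psi^\varepsilon(x_0)>V(x_0)$. For small $\varepsilon>0$, continuity gives
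$\psi^\varepsilon<\bar b$ and $F[\psi^\varepsilon]<0$ on this set. By Lemma~\ref{lem:raise},
$\max\{U,\psi^\varepsilon\}\in\cS_b$, which contradicts the maximality of $U$.

\emph{Step 3: the initial values.} Given $\varepsilon>0$, extend $b$ by constants and mollify it to get a smooth,
weakly increasing $f$ with $|f-b|\le\varepsilon$. The function
\[
\psi(t,c)=f(c)+\varepsilon(c-2)-\norm{\cD}\,t/\varepsilon
\]
is at most $b$ on $\cB_T$. Where it exceeds $\mu$, it has $u\ge\varepsilon$ and $q\ge\norm{\cD}/\varepsilon$, so
$F[\psi]\le0$. By Lemma~\ref{lem:raise}, $\max\{\mu,\psi\}\in\cS_b$. Hence $\psi\le U$, and $\psi\le V$ because
$\psi$ is continuous. Letting $\varepsilon\to0$ gives $V(0,\cdot)\ge b\ge U(0,\cdot)$, and
Lemma~\ref{lem:comparison} yields $U=V$. Call this function $\beta^T$. It is continuous, weakly increasing in $c$,
equal to $b$ at $t=0$, and both a subsolution and a supersolution on $\cB_T$.

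\emph{Step 4: independence of $T$.} Let $T<T'$. Continuing $\beta^T$ by $\mu$ for $t>T$ gives an upper
semicontinuous subsolution on $\cB_{T'}$, and continuing it by $C$ gives a lower semicontinuous supersolution.
Indeed, a contact at $t\le T$ is a contact with $\beta^T$, and a contact at $t>T$ has $\tau\le0$ in the first case
and $u\le0$ in the second. By Lemma~\ref{lem:comparison}, $\beta^{T'}$ lies between the two continuations, so it
equals $\beta^T$ on $\cB_T$. The functions $\beta^T$ therefore define a solution.
\end{proof}

\begin{lemma}[Secant inequality]\label{lem:secant}
The function $\Psi$ is positive, weakly increasing and left-continuous on $(0,R]$. The error $\cE$ of any solution is
continuous, takes values in $[0,R]$, and satisfies \eqref{eq:secant}.
\end{lemma}

\begin{proof}
The sets $\{w\ge E\}$ are nonempty compact subsets of $[0,1)$ that shrink as $E$ grows. So $\Psi$ is positive and
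weakly increasing. If $E_n\uparrow E$, a limit point of minimizers for $\Psi(E_n)$ lies in $\{w\ge E\}$, so
$\Psi(E)\le\lim\Psi(E_n)$. The error is continuous because $\beta$ is uniformly continuous on each $\cB_T$. It is at
most $R$ because $\beta$ and $\bstar$ lie between $\mu$ and $C$.

\emph{Step 1: a line above the error.} Let $m$ be the left-hand side of \eqref{eq:secant}. The function $\cE(t)-mt$
has equal values at $t_0$ and $t_1$, so its maximum over $[t_0,t_1]$ is attained at some $t_\star>t_0$. With
$E=\cE(t_\star)$,
\begin{equation}\label{eq:line}
|\beta(t,c)-\bstar(c)|\le E+m(t-t_\star)\qquad(t_0\le t\le t_1,\ 0\le c\le1).
\end{equation}
It suffices to prove $m\le-\gamma(E)$. Then all secant slopes of $\cE$ are nonpositive, so $E\ge\cE(t_1)$, and
\eqref{eq:secant} follows because $\gamma$ is increasing. If $E=0$, then \eqref{eq:line} at $t=t_0$ gives $m\le0$.
So let $E>0$.

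\emph{Step 2: the test.} Choose $x_\star=(t_\star,c_\star)$ and $\sigma\in\{1,-1\}$ with
$\beta(x_\star)=\bstar(c_\star)+\sigma E$. Then $w(c_\star)\ge E$, so $c_\star<1$. By \eqref{eq:line},
\[
\psi(t,c)=\bstar(c)+\sigma\bigl(E+m(t-t_\star)\bigr)
\]
satisfies $\sigma(\psi-\beta)\ge0$ near $x_\star$ in $\cB_{t_1}$, with equality at $x_\star$. To make this contact
global, continue $\bstar$ along its tangent to $c<0$, and take a smooth cutoff $\zeta$ that equals $1$ near $x_\star$
and has compact support in $\{c<1\}$. For large $N$, the $C^1$ function $\zeta\psi+\sigma N|x-x_\star|^2$ touches
$\beta$ on $\cB_{t_1}$ at $x_\star$, from above if $\sigma=1$ and from below if $\sigma=-1$. Its gradient there is
$(\sigma m,u)$ with $u=(\bstar)'(c_\star)$.

We have $u>0$. For $\sigma=1$ this is part of the subsolution condition, since $\beta(x_\star)>\mu(c_\star)$. For
$\sigma=-1$ it follows from \eqref{eq:rest}, since $\bstar(c_\star)-\mu(c_\star)\ge E$. In both cases
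Definition~\ref{def:solution} and \eqref{eq:rest} give, at the contact,
\[
m\le\sigma\varphi\Bigl(A-B\,\frac{\bstar+\sigma E-\mu}{u}\Bigr)
=-\frac{\varphi BE}{u}=-\frac{\varphi AE}{\bstar-\mu}\le-\frac{\varphi_-AE}{w}\le-\gamma(E).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The claims on the rest point are Lemma~\ref{lem:rest}, and $\varphi$ does not occur in \eqref{eq:rest}.

\emph{(i)} Lemma~\ref{lem:existence} gives a solution with feasible time slices, and Lemma~\ref{lem:comparison}
shows that there is no other.

\emph{(ii)} If $R=0$, then $\cE\equiv0$, so let $R>0$. By Lemma~\ref{lem:secant}, $\cE$ is continuous and weakly
decreasing, and $\gamma$ is left-continuous. Letting $t_1\downarrow t_0$ in \eqref{eq:secant} therefore gives
$D^+\cE\le-\gamma(\cE)$. This implies \eqref{eq:dini}, because $\gamma(E)\ge\gamma(E/2)>0$ for $0<E\le R$. Taking
$t_0=0$ in \eqref{eq:secant} gives $\gamma(\cE(t))\le R/t$. Hence, for $0<\varepsilon\le R$, we have
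$\cE(t)<\varepsilon$ as soon as $t>R/\gamma(\varepsilon)$.

If $A\ge a\,w^p$, then $\Psi(E)\ge aE^{p-1}$, so $D^+\cE\le-\varphi_-a\,\cE^p$. In \eqref{eq:power} we may assume
$\cE(t)>0$, so that $\cE>0$ on $[t_0,t]$. On this interval the function
$s\mapsto\varphi_-as+\int_1^{\cE(s)}r^{-p}\,dr$ is continuous with $D^+\le0$, hence weakly decreasing. Comparing its
values at $t_0$ and $t$ gives \eqref{eq:power}.

\emph{(iii)} Here $C=1$ and $w=1-c$, with $B\equiv1$ if $p=1$. Assumption~\ref{ass:main} holds, and
$\bstar=1-\frac{p}{p+1}w$ solves \eqref{eq:rest}. The upper bounds are \eqref{eq:power} with $a=1$ and
$\cE(0)=\frac p{p+1}$.

For the lower bounds, let $\psi\in C^1(\R^2)$ satisfy $\psi\le1$ on $[0,\infty)\times[0,1]$, with $F[\psi]\le0$ at
the points of this set where $\psi>\mu$. Lemma~\ref{lem:raise} with $U=\mu$ and Lemma~\ref{lem:comparison} give
$\beta\ge\psi$. We check $F[\psi]\le0$ by Lemma~\ref{lem:regular}(a).
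\begin{itemize}
\item For $p=1$ take $\psi=\bstar+\theta w$ with $\theta=\frac14\e^{-8\varphi_+t}$. Then
$u=\frac12-\theta\ge\frac14$ and $q\ge\varphi w(1+8\theta)$, so
$uq\ge\varphi w(u+2\theta)=\varphi w(\frac12+\theta)=\cD$. At $c=0$ we obtain $\cE(t)\ge\theta$.
\item For $p>1$ take $\psi=1-\frac14w-\Gamma t|w|^p$ with $\Gamma=4p\varphi_+$. Then $u\ge\frac14$ and
$q\ge\Gamma w^p$, so $uq\ge p\varphi_+w^p\ge\cD$. Since $\bstar\le1-\frac12w$, we obtain
$\beta-\bstar\ge\frac14w-\Gamma tw^p$. The type with $w^{p-1}=1/(1+8\Gamma t)$ gives
$\cE(t)\ge\frac18(1+8\Gamma t)^{-1/(p-1)}$.
\end{itemize}
Finally, for $p>1+1/\nu$ the last bound shows that $\cE(t)$ is not $O((1+t)^{-\nu})$.
\end{proof}

\end{document}
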